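# When does preselection pay in nowcasting GDP? Exact limits for weak-factor panels with Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large panels of alternative data are often used by preselecting some series and shrinking their coefficients. With Google data, preselection has been found to help in calm periods and to hurt in recessions. This paper determines what such a panel is worth and what the two-step design forgoes. The model has finitely many weak factors, i.i.d. loadings whose law may vary with the sample size $T$, standard Gaussian idiosyncratic errors, and $N=e^{o(T)}$ series. Factors, official releases and GDP are stationary and ergodic. Under identification, filter-stability and uniqueness conditions, the panel is asymptotically worth exactly one indicator of the factors, whose precision solves an explicit variational problem. If $N/T\to\infty$ and that problem is smooth at its solution, the precision splits into a concentrated and a diffuse part. Any preselection on the training sample that keeps a vanishing share of the series loses the diffuse part. Any that keeps a share bounded away from zero, and is followed by Ridge or another rotation-invariant method, loses the concentrated part. A two-factor example reproduces the reversal between calm periods and recessions. Under further regularity conditions and a unique fixed point, an iterated empirical Bayes procedure recovers both parts. It uses the law of the low-dimensional process but not that of the loadings.

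## 1 Introduction

Forecasters now receive thousands of weekly series before any official figure on the current quarter is published. Ferrara and Simoni (2020) ask when one such source, Google Search Data (GSD), improves nowcasts of GDP. Their method retains the series with large t-statistics and runs a Ridge regression on them. They find that preselection helps in 2014–2016 and 2017–2018, whereas in 2008–2009 it is generally better to keep every series. Their theory bounds the error of this one estimator from above, which leaves two questions open. (A) How much can *any* method gain from the panel, given the official data? (B) Is the conflict between calm periods and recessions a matter of tuning, or is it built into the two-step design?

We answer both in a factor model, the usual framework for nowcasting since Giannone, Reichlin and Small (2008). Factors are weak, loadings are i.i.d., and idiosyncratic errors are standard Gaussian. The loadings may be dense, very sparse, or both. The dynamics need not be linear or Gaussian, and official data may have mixed frequencies and publication lags.

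There are three main results. First, under Assumptions 1–3 below, we compute the limit of the smallest out-of-sample (OOS) mean squared forecasting error (MSFE). It equals the error of a forecaster who has, in place of the panel, one indicator with an explicit precision matrix $r^*$. Second, when $N/T\to\infty$ and a smoothness condition holds, $r^*=r^c+r^d$, where $r^c$ is carried by a vanishing share of the series and $r^d$ is spread over the rest. Tight preselection forfeits all of $r^d$. Loose preselection followed by a rotation-invariant method forfeits all of $r^c$. This holds for every selection rule based on the training sample and every way of tuning the second step. Third, we give a procedure that recovers both parts, under regularity conditions, when a fixed-point equation has a unique solution.

Preselection for forecasting goes back to Boivin and Ng (2006) and Bai and Ng (2008), and the theory of Ridge forecasts in factor models to De Mol, Giannone and Reichlin (2008). For weak factors, Giglio, Xiu and Zhang (2023), Boot and Keijsers (2025) and Hounyo and Li (2026) give consistency conditions and rates for particular forecasts. We work, like Onatski (2012), where the factors cannot be estimated consistently, and we optimize over all methods. The choice between sparse and dense regression models is studied by Chernozhukov, Hansen and Liao (2017), Giannone, Lenza and Primiceri (2021) and Shen and Xiu (2026). We know of no earlier lower bound that covers all preselection rules.

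The closest mathematical results concern low-rank matrix estimation. Variational formulas for the mutual information are due to Miolane (2017), Barbier, Macris and Miolane (2017) and Reeves (2020) when $N\asymp T$. Barbier and Macris (2019) treat sparse rank-one models. Montanari and Wu (2022) allow $N/T\to\infty$ with fixed priors, and point out that sublinear sparsity falls outside their model. Proposition A.5 gives one formula for any fixed rank, dependent factors, varying loading laws and $\log N=o(T)$. Its proof borrows the use of convexity from Chen, Mourrat and Xia (2022), and adds bounds that do not deteriorate with $N$. Nowcasting also requires two further steps: a description of the last weeks of the sample, and one of the distribution of the optimal weights.

Section 2 sets out the model and the procedures. Section 3 states the theorems, Section 4 applies them to recessions, and Section 5 concludes. All proofs are in the Appendix.

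## 2 Methodology

### 2.1 The nowcasting model

In week $t$ the forecaster receives a vector $o_t$ of official releases and $N$ Google series,
$$x_t=\Lambda f_t+u_t,\qquad t=1,\dots,T. \tag{2.1}$$
The factors $f_t\in\mathbb R^K$ and the rows $\lambda_j'$ of $\Lambda$ are unobserved, and $K$ is fixed. The target $Y_T$ is, for instance, GDP growth in the quarter containing week $T$. Past GDP figures enter $o_t$ when they are published. A periodic release calendar becomes stationary once its phase is drawn uniformly and recorded in $o_t$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\preceq$ for the semidefinite order. The smallest mean squared error given some information is $\operatorname{mse}(Y\mid\cdot)$. Finally, $\operatorname{KL}(y\mid\mathcal D)$ is the expected Kullback–Leibler divergence of the law of $y$ given $\mathcal D$ from the standard Gaussian law.

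An *indicator of precision* $r\succeq0$ is a series $z_t=r^{1/2}f_t+\xi_t$ with independent standard Gaussian errors. Define
$$\begin{aligned}
\mathcal R(r)&=\operatorname{mse}(Y_0\mid o_t,z_t,\ t\le0),\\
\overline{\mathcal R}_L(r)&=\operatorname{mse}(Y_0\mid o_t,z_t,\ -L<t\le0),\\
\underline{\mathcal R}_L(r)&=\operatorname{mse}(Y_0\mid o_t,z_t,\ t\le0;\ f_t,\ t\le-L).
\end{aligned}$$
Then $\underline{\mathcal R}_L\le\mathcal R\le\overline{\mathcal R}_L$, and $\overline{\mathcal R}_L\to\mathcal R$ by martingale convergence. The error with official data alone is $\mathcal R(0)$.

Let $q_d(r)$ be the second moment matrix of the smoothed factor $\mathbf E[f_0\mid o_t,z_t,\ |t|\le d]$, and put
$$q(r)=\lim_{d\to\infty}q_d(r),\qquad \phi(r)=\frac12\int_0^1\langle r,q(ur)\rangle\,du .$$

**Assumption 1.** *(i) The process $(f_t,o_t,Y_t)_{t\in\mathbb Z}$, called the economy, is stationary and ergodic, with $\mathbf E f_tf_t'=I$ and $\mathbf EY_t^2<\infty$. (ii) $q(0)\succ0$. (iii) $\underline{\mathcal R}_L(r)\to\mathcal R(r)$ as $L\to\infty$, for every $r$.*

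Part (ii) says that official data are, in hindsight, somewhat informative about every factor. Part (iii) says that the filter forgets the remote past, as the Kalman filter does in a stable model with nondegenerate measurement errors.

### 2.2 The information in the panel

Let $\lambda$ have law $G_T$. For $Q\succeq0$ consider the single observation $y=(TQ)^{1/2}\lambda+\xi$ with $\xi\sim\mathcal N(0,I_K)$, and put
$$m_T(Q)=\mathbf E[\lambda\mid y],\qquad \psi_T(Q)=\frac NT\operatorname{KL}(y).$$
For $K=1$, $y$ is an idealized t-statistic of one series against a target whose squared correlation with the factor is $Q$. The function $\psi_T$ is convex, and $2\nabla\psi_T(Q)=N\,\mathbf E[m_T(Q)m_T(Q)']$.

**Assumption 2.** *(i) The $u_t$ are i.i.d. $\mathcal N(0,I_N)$ and the $\lambda_j$ are i.i.d. with law $G_T$. Errors, loadings and the economy are mutually independent. (ii) $N\to\infty$, $\log N=o(T)$, and $\|\lambda_j\|\le b_T\to0$. (iii) For some $\bar c>1$, $\psi_T(Q)$ has a finite limit $\psi(Q)$ for all $0\preceq Q\preceq\bar cI$.*

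Part (iii) is the sense in which the factors are weak. It bounds the information that can be learned, and allows $\|\Lambda\|$ to diverge. Fix $c\in(1,\bar c)$ and set
$$\psi^*(r)=\max_{0\preceq Q\preceq cI}\Big\{\tfrac12\langle r,Q\rangle-\psi(Q)\Big\},\qquad r^*=\arg\max_{r\succeq0}\ \{\phi(r)-\psi^*(r)\}. \tag{2.2}$$
The maximum exists because $\phi(r)\le\frac12\operatorname{tr}r$ and $\psi^*(r)\ge\frac c2\operatorname{tr}r-\psi(cI)$.

**Assumption 3.** *The maximizer $r^*$ is unique.*

For $K=1$ this is generic. If all loadings are multiplied by $\sqrt s$, with $0<s<c$, the value of the problem becomes $\max_r\{\phi(sr)-\psi^*(r)\}$, which is convex in $s$. Distinct maximizers give distinct subgradients $rq(sr)/2$. Uniqueness therefore fails for at most countably many $s$.

### 2.3 Preselection and shrinkage

Let $X$ be the $T\times N$ matrix of GSD and $O=(o_1,\dots,o_T)$. Fix $L\ge1$. The first $T-L$ rows of $X$ form the training sample $X_-$, and the last $L$ rows form $X_\circ$. A *preselection* is any set $\widehat M\subset\{1,\dots,N\}$ computed from $(O,X_-)$. We distinguish two kinds of two-step nowcast.

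- A nowcast is **tight** if $|\widehat M|/N\to0$ in probability and it is a function of $(O,X_-,X_{\widehat M})$.
- A nowcast is **loose** if $P(|\widehat M|\ge\epsilon N)\to1$ for some $\epsilon>0$ and it is a function of $(O,X_-,X_{\widehat M}X_{\widehat M}')$.

Ridge, principal component and partial least squares nowcasts depend on the retained series only through $X_{\widehat M}X_{\widehat M}'$. This remains true with official regressors, with weekly data averaged into bridge equations, and with any tuning on the training sample. Ridge without preselection is loose. When $N/T\to\infty$, most series in this model behave like noise, so the method of Ferrara and Simoni is loose with a fixed threshold and tight with a diverging one.

### 2.4 Iterated targeting

The following procedure gives each series a weight that is a nonlinear function of its t-statistics, and then uses the resulting index to improve the target. The shrinkage is the empirical Bayes rule of Jiang and Zhang (2009). The iteration is in the spirit of Zhong, Su and Fan (2022), with cross-fitting in place of their message-passing correction. The law of the economy is taken as known, while $G_T$ is unknown.

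Split the training weeks into $J$ consecutive blocks and the series into $J$ groups, of nearly equal sizes. Fix a window $d$ and a number of passes $n<J$.

> **Algorithm 1.** For a set $\mathcal I$ of blocks and a set $\mathcal J$ of groups, $\mathrm{Weights}(i,\mathcal I,\mathcal J)$ is an $N\times K$ matrix with zero rows outside $\mathcal J$. Its rows in a group $b\in\mathcal J$ are computed as follows.
>
> **Step 1 (target).** For each block $a\in\mathcal I$ and each week $t$ in it:
> - If $i=1$, set $\hat f_t=\mathbf E[f_t\mid o_{t-d},\dots,o_{t+d}]$.
> - If $i>1$, compute $\tilde\Lambda=\mathrm{Weights}(i-1,\mathcal I\setminus a,\mathcal J\setminus b)$, $\tilde r=\tilde\Lambda'\tilde\Lambda$ and $\tilde z_t=\tilde r^{-1/2}\tilde\Lambda'x_t$. Let $\hat f_t$ be the smoothed factor with window $d$, treating $\tilde z$ as an indicator of precision $\tilde r$.
>
> Set $\hat f_t=0$ within $d$ weeks of the ends of a block and outside $\mathcal I$. Stack the $\hat f_t'$ into $\hat F$.
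>
> **Step 2 (shrinkage).** For $j$ in group $b$, compute $\zeta_j=(\hat F'\hat F)^{-1/2}\sum_t\hat f_tx_{tj}$. Fit a Gaussian location mixture with identity covariance to these vectors by nonparametric maximum likelihood, and let $\hat\mu_j$ be the fitted posterior means. The weight of series $j$ is $(\hat F'\hat F)^{-1/2}\hat\mu_j$.
>
> **Nowcast.** Run pass $n$ on all blocks and groups, and form $\tilde r$ and $\tilde z_t$ for the last $L$ weeks. Report the conditional mean of $Y_T$ given $(o_t,\tilde z_t)_{T-L<t\le T}$, computed as for an indicator of precision $\tilde r$ and truncated to $[-L,L]$.

Inverses of singular matrices may be defined arbitrarily.

## 3 Theoretical Properties

MSFEs are averaged over the economy, the errors and the loadings. Each result also holds conditionally on an event $\{o_T\in A\}$ of positive probability, such as a given week of the quarter or an observed regime. It suffices to replace $Y_t$ by $Y_t\mathbf 1\{o_t\in A\}$.

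### 3.1 The smallest out-of-sample prediction error

**Theorem 3.1 (Value of the panel).** *Under Assumptions 1–3,*
$$\lim_{T\to\infty}\operatorname{mse}(Y_T\mid O,X)=\mathcal R(r^*).$$

GSD are thus useful, after controlling for official variables, exactly when $\mathcal R(r^*)<\mathcal R(0)$. The same $r^*$ serves for every target, week and regime. The economy enters (2.2) only through $\phi$, and the panel only through $\psi$.

Official data play two roles. They compete with the panel in $\mathcal R$, and they help to learn its loadings through $\phi$. For $K=1$, enlarging $o_t$ raises $q$, which adds a nondecreasing function to $\phi$. A unique maximizer $r^*$ then cannot fall.

In a sparse panel the answer is a sharp threshold.

**Corollary 3.2 (Sparse panels).** *Let $K=1$ and let Assumptions 1 and 2(i) hold. Let $\lambda_j=\pm\sqrt{\theta/s_g}$ with probability $s_g/(2N)$ each, and $\lambda_j=0$ otherwise, where $\theta>0$ and*
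$$s_g\to\infty,\qquad s_g/N\to0,\qquad s_g\log(N/s_g)/T\to\kappa\in(0,\infty). \tag{3.1}$$
*The smallest MSFE tends to $\mathcal R(\theta)$ if $\kappa<\phi(\theta)$, and to $\mathcal R(0)$ if $\kappa>\phi(\theta)$.*

Off the threshold, such a panel is either as valuable as if its loadings were known, or worthless.

### 3.2 Out-of-sample evaluation of preselection

Put $Q^*=q(r^*)$ and $m_T=m_T(Q^*)$.

**Assumption 4.** *(i) $N/T\to\infty$. (ii) $q$ is continuous at $r^*$, and $\psi$ is differentiable at $Q^*$. (iii) The inner limit in (3.2) exists for every integer $C$.*

Part (iii) always holds along a subsequence. Under (ii), $N\mathbf E[m_Tm_T']\to r^*$ by Lemma A.1. Define the *diffuse* and *concentrated* parts of $r^*$ by
$$r^d=\lim_{C\to\infty}\lim_{T\to\infty}N\,\mathbf E\big[m_Tm_T'\,\mathbf 1\{\sqrt N\|m_T\|\le C\}\big],\qquad r^c=r^*-r^d. \tag{3.2}$$
Both are positive semidefinite. This is a splitting of the type introduced by Kadec and Pełczyński (1962), applied to the optimal weights.

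**Theorem 3.3 (The cost of two-step nowcasting).** *Let Assumptions 1–4 hold and fix $L\ge1$.*

*(i) Every tight nowcast satisfies*
$$\liminf_{T\to\infty}\mathbf E(\widehat Y_T-Y_T)^2\ge\underline{\mathcal R}_L(r^c),$$
*and some tight nowcast has $\limsup\mathbf E(\widehat Y_T-Y_T)^2\le\overline{\mathcal R}_L(r^c)$.*

*(ii) Every loose nowcast satisfies*
$$\liminf_{T\to\infty}\mathbf E(\widehat Y_T-Y_T)^2\ge\underline{\mathcal R}_L(r^d).$$

As $L$ grows, the bounds become $\mathcal R(r^c)$ and $\mathcal R(r^d)$, while the best nowcast attains $\mathcal R(r^c+r^d)$. No small set of series carries an appreciable part of the diffuse information. Once a positive share is kept, however, the few series that carry the concentrated information are drowned in the Gram matrix. A better screening statistic or a better penalty does not remove this conflict.

### 3.3 Out-of-sample error of iterated targeting

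Consider the equation
$$r=2\nabla\psi(q(r)). \tag{3.3}$$
The constant $p_K$ below depends only on $K$ and comes from (A.7).

**Theorem 3.4.** *Let Assumptions 1 and 2 hold. Suppose that $\psi$ is differentiable on a neighbourhood of $\{q(0)\preceq Q\preceq I\}$, that $\nabla\psi(q(0))\succ0$, and that $(1+\sqrt Tb_T)^K(\log N)^{p_K}=o(T)$. Then (3.3) has a least solution $\underline r$. For every $\epsilon>0$ there are fixed $L,n,d,J$ for which Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\mathbf E(\widehat Y_T-Y_T)^2\le\mathcal R(\underline r)+\epsilon .$$
*If (3.3) has only one solution, then Assumption 3 holds and $\underline r=r^*$.*

When (3.3) has several solutions, we make no claim that $\mathcal R(r^*)$ can be reached by a tractable method.

## 4 Calm Periods and Recessions

With one factor, $r^c$ and $r^d$ are numbers, so the benchmarks $\mathcal R(r^c)$ and $\mathcal R(r^d)$ are ranked alike in every regime. With two factors the ranking can reverse.

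Let periods be i.i.d., and let $\iota_t\sim\mathrm{Bernoulli}(p)$, $0<p<1$, indicate a recession. With $f_{1t},e_t,\varepsilon_t$ standard Gaussian, independent of each other and of $\iota_t$, and $\sigma>0$, set
$$f_{2t}=\iota_te_t/\sqrt p,\qquad Y_t=f_{1t}+f_{2t}+\sigma\varepsilon_t,\qquad o_t=(\iota_t,Y_{t-1}).$$
Here $Y_t$ is growth net of its regime mean, and its variance is $v=2+\sigma^2$. The forecaster knows that a recession is under way but not how deep it is.

Ordinary fluctuations move a few search categories, while a recession moves almost all of them slightly:
$$\lambda_j=\begin{cases}\pm\big(\sqrt{\theta/s_g},\,0\big)'&\text{with probability }s_g/N,\\[2pt] \pm\big(0,\,(\gamma/NT)^{1/4}\big)'&\text{otherwise,}\end{cases} \tag{4.1}$$
with fair signs and $\theta,\gamma>0$. Put $\omega=\{\sigma^2+(1+\theta)^{-1}\}^{-1}$, and let $\varrho$ be the positive root of
$$\varrho=\gamma\,\frac{\omega+\varrho}{p+\omega+\varrho}.$$

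**Corollary 4.1.** *In this economy, let Assumption 2(i) and (3.1) hold with $\kappa<\theta/(2v)$, and let $N$ grow at most polynomially in $T$. Then $r^c=\operatorname{diag}(\theta,0)$ and $r^d=\operatorname{diag}(0,\varrho)$. The limiting MSFEs in each regime, net of $\sigma^2$, are:*

| Nowcast | Calm period | Recession |
|---|---|---|
| Official data only | $1$ | $1+\frac1p$ |
| Best tight | $\frac1{1+\theta}$ | $\frac1{1+\theta}+\frac1p$ |
| Best loose | $1$ | between $1+\frac1{p+\varrho}$ and $1+\frac1{p+\gamma/v}$ |
| Best overall | $\frac1{1+\theta}$ | $\frac1{1+\theta}+\frac1{p+\varrho}$ |

*The upper value in the third row is attained without preselection. Algorithm 1 comes arbitrarily close to the last row in both regimes at once.*

In calm periods the best tight nowcast beats every loose one, and no loose nowcast gains anything from GSD. Suppose now that recessions are rare and deep enough that
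$$\frac1p-\frac1{p+\gamma/v}>\frac\theta{1+\theta}.$$
Then, in recessions, a nowcast without preselection beats every tight one. This is the pattern reported by Ferrara and Simoni. The example gives a mechanism for it, and is not evidence about the 2008–2009 episode itself.

## 5 Conclusions

Under the conditions above, a large panel is worth one indicator of precision $r^*$. When series far outnumber observations, a forecaster who preselects tightly gives up its diffuse part. One who preselects loosely and then applies Ridge gives up its concentrated part. If the two parts inform about different factors, the better choice depends on the phase of the cycle. Nonlinear weighting with an updated target avoids the choice under the conditions of Theorem 3.4.

The analysis does not cover strong factors, dependent or heteroskedastic idiosyncratic errors, or estimation of the law of the economy. The results are asymptotic, and their accuracy at the sample sizes of GSD remains to be assessed.

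## References

Algoet, P. and T. Cover (1988). A sandwich proof of the Shannon–McMillan–Breiman theorem. *Ann. Probab.* 16.

Bai, J. and S. Ng (2008). Forecasting economic time series using targeted predictors. *J. Econometrics* 146.

Barbier, J. and N. Macris (2019). 0-1 phase transitions in sparse spiked matrix estimation. arXiv:1911.05030.

Barbier, J., N. Macris and L. Miolane (2017). The layered structure of tensor estimation and its mutual information. *Allerton Conference*.

Boivin, J. and S. Ng (2006). Are more data always better for factor analysis? *J. Econometrics* 132.

Boot, T. and B. Keijsers (2025). Diffusion index forecasts under weaker loadings: PCA, ridge regression, and random projections. arXiv:2506.09575.

Chen, H.-B., J.-C. Mourrat and J. Xia (2022). Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5.

Chernozhukov, V., C. Hansen and Y. Liao (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45.

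De Mol, C., D. Giannone and L. Reichlin (2008). Forecasting using a large number of predictors. *J. Econometrics* 146.

El Alaoui, A. and A. Montanari (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Ferrara, L. and A. Simoni (2020). When are Google data useful to nowcast GDP? An approach via preselection and shrinkage. arXiv:2007.00273.

Giannone, D., M. Lenza and G. Primiceri (2021). Economic predictions with big data: the illusion of sparsity. *Econometrica* 89.

Giannone, D., L. Reichlin and D. Small (2008). Nowcasting: the real-time informational content of macroeconomic data. *J. Monetary Econ.* 55.

Giglio, S., D. Xiu and D. Zhang (2023). Prediction when factors are weak. Working paper.

Guo, D., S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

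Hounyo, U. and Z. Li (2026). Supervised mixed-frequency learning for macro-financial forecasting when factors are weak. arXiv:2608.12589.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.

Kadec, M. and A. Pełczyński (1962). Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.* 21.

Kailath, T. (1969). A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inform. Theory* 15.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Montanari, A. and Y. Wu (2022). Fundamental limits of low-rank matrix estimation with diverging aspect ratios. arXiv:2211.00488.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics* 168.

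Payaró, M. and D. Palomar (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* 55.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inform. Theory* 1.

Reeves, G., H. Pfister and A. Dytso (2018). Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE ISIT*.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Shen, Z. and D. Xiu (2026). Can machines learn weak signals? arXiv:2612.17677.

Soloff, J., A. Guntuboyina and B. Sen (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466v1.

Zhong, X., C. Su and Z. Fan (2022). Empirical Bayes PCA in high dimensions. *J. R. Stat. Soc. B* 84.

## A Appendix

### A.1 Preliminaries

Constants $C$ do not depend on $T$, and $H(\cdot)$ denotes entropy. We use four standard facts.

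**(F1)** Let $v$ be square integrable and $y_S=S^{1/2}v+\xi$, with $\xi$ standard Gaussian and independent of $(v,\mathcal D)$. Put $\bar v_S=\mathbf E[v\mid y_S,\mathcal D]$. Then $\operatorname{KL}(y_S\mid\mathcal D)$ is convex in $S\succeq0$, with gradient $\frac12\mathbf E\bar v_S\bar v_S'$ (Guo et al., 2005; Reeves et al., 2018). Two observations with independent noises and matrices $S_1,S_2$ are equivalent to one with $S_1+S_2$. The gradient is therefore nondecreasing, and
$$\tfrac u2\,\mathbf E\|\bar v_0\|^2\le\operatorname{KL}(y_{uI}\mid\mathcal D)\le\tfrac u2\,\mathbf E\|\bar v_{uI}\|^2. \tag{A.1}$$

**(F2)** Let $v$ be bounded, and observe $\mathcal D$ and the path $uv+\beta_u$, where $\beta$ is an independent Brownian motion. The posterior mean $\bar v_u$ and covariance $\Sigma_u$ satisfy $\frac d{du}\mathbf E\|\bar v_u\|^2=\mathbf E\|\Sigma_u\|^2$ (Payaró and Palomar, 2009). The log-likelihood ratio of the path up to time $\eta$, given $\mathcal D$, is $\frac12\int_0^\eta\|\bar v_u\|^2du+\int_0^\eta\bar v_u'\,d\tilde\beta_u$ for a Brownian motion $\tilde\beta$ (Kailath, 1969).

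**(F3)** If $R$ is the ratio of the true density of the data to another probability density, then $P(\log R<-a)\le e^{-a}$. Hence $\mathbf E(\log R)_-\le1$ and $\mathbf E|\log R|\le\mathbf E\log R+2$.

**(F4)** If convex functions $g_T$ converge to $g$ near a point $\pi$ at which $g$ is differentiable, then $\nabla g_T(\pi_T)\to\nabla g(\pi)$ whenever $\pi_T\to\pi$ (Rockafellar, 1970, Theorem 24.5).

Fix $c'\in(c,\bar c)$. By (F1) and Assumption 2(iii), $\nabla\psi_T$ is uniformly bounded on $\{0\preceq Q\preceq c'I\}$, and $\psi_T\to\psi$ uniformly there.

Let $F$ be the $T\times K$ matrix of factors. For $\pi=(s,h,k)$ in
$$\mathcal P=\{s\ge0,\ h\succeq0,\ k\succeq0,\ sI+k\prec cI\},$$
let $\mathcal D_\pi$ consist of $O$ and
$$\sqrt s\,F\Lambda'+U,\qquad Fh^{1/2}+\Xi,\qquad \sqrt T\,\Lambda k^{1/2}+\tilde\Xi,$$
with independent standard Gaussian noises. The actual data correspond to $\pi_0=(1,0,0)$. When $\pi\preceq\pi'$ componentwise, we couple the observations so that $\mathcal D_{\pi'}$ contains $\mathcal D_\pi$.

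Let $T\ell_T(\pi)$ be the log-likelihood ratio of the three matrices, given $O$, against pure noise. Put $\Phi_T=\mathbf E\ell_T$. Bars denote posterior means given $\mathcal D_\pi$. For two independent posterior draws $(F_1,\Lambda_1)$ and $(F_2,\Lambda_2)$, put $A=F_1'F_2/T$ and $B=\Lambda_1'\Lambda_2$. By (F1), $\Phi_T$ is convex on $\mathcal P$, and
$$\begin{gathered}2\partial_s\Phi_T=T^{-1}\mathbf E\big\|\mathbf E[F\Lambda'\mid\mathcal D_\pi]\big\|^2=\mathbf E\langle A,B\rangle,\\ 2\nabla_h\Phi_T=\mathbf E\bar F'\bar F/T,\qquad 2\nabla_k\Phi_T=\mathbf E\bar\Lambda'\bar\Lambda=\mathbf EB.\end{gathered} \tag{A.2}$$

**Lemma A.1.** *The function $\phi$ is convex, with subgradient $q(r)/2$ at $r$, and $\ell_T(0,h,0)\to\phi(h)$ in $L^1$. If $r$ maximizes $\phi-\psi^*$ and $\psi$ is differentiable at $q(r)$, then $r$ solves (3.3).*

*Proof.* By stationarity, $(1-2d/T)q_d(h)\preceq2\nabla_h\Phi_T(0,h,0)\preceq q(h)$. These gradients therefore converge to $q(h)$, and integration gives $\Phi_T(0,h,0)\to\phi(h)$. Convexity and the subgradient inequality pass to the limit.

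For $L^1$ convergence we use a block comparison, as in Algoet and Cover (1988). Let $R_t$ be the likelihood ratio computed from weeks $t+1,\dots,t+n$ alone. For each residue modulo $n$, the product of the $R_t$ over that residue class is a density given $O$, relative to pure noise. Apply (F3) and average over the residues:
$$\mathbf E\Big(n^{-1}\sum_{t=0}^{T-n}\log R_t-T\ell_T(0,h,0)\Big)_+\le1.$$
The ergodic theorem gives $\mathbf E(\Phi_n(0,h,0)-\ell_T(0,h,0))_+\to0$. Let $n\to\infty$ and use the convergence of the means.

For the last claim, put $Q=q(r)$ and $r'=2\nabla\psi(Q)$. The subgradient inequality gives
$$\phi(r')-\psi^*(r')\ge\phi(r)-\{\tfrac12\langle r,Q\rangle-\psi(Q)\}.$$
Since $r$ is a maximizer, $Q$ must attain the maximum defining $\psi^*(r)$. As $0\prec Q\prec cI$, we get $r=2\nabla\psi(Q)$. ∎

Choose $d$ with $\Gamma=q_d(0)\succ0$. Call a sequence of pairs $(F,O)$, independent of the loadings and noises, *admissible* if:

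- (a) for some $O$-measurable $T\times K$ matrix $W$ and constants $\delta_T\to0$, almost surely
$$\|F'F/T-I\|+\|W'F/T-\Gamma\|+\|W'W/T-\Gamma\|\le\delta_T;$$
- (b) $\ell_T(0,h,0)\to\phi(h)$ in $L^1$ for every $h$.

Suppose a discrete function $V$ of the economy is added to $O$, and write $\ell_T^+$ for the resulting quantity. The likelihood ratio is multiplied by $P(V\mid\mathcal D_\pi)/P(V\mid O)$, so
$$\mathbf E|\ell_T^+(\pi)-\ell_T(\pi)|\le2H(V)/T. \tag{A.3}$$
Thus (b) survives revealing a variable of entropy $o(T)$. Taking $V$ to be an indicator, it also survives conditioning on an event whose probability tends to one.

For the economy, let $W$ have rows $\mathbf E[f_t\mid o_{t-d},\dots,o_{t+d}]'$, set to zero near the ends of the sample. By the ergodic theorem, (a) holds on an event of probability tending to one if $\delta_T\to0$ slowly. Conditionally on that event, the economy is admissible.

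### A.2 The variational formula

Throughout this subsection $(F,O)$ is admissible. Define
$$\Phi(s,h,k)=\max_{r\succeq0}\big\{\phi(h+sr)+\tfrac12\langle r,k\rangle-\psi^*(r)\big\}.$$
The maximizers are locally bounded on $\mathcal P$, so $\Phi$ is continuous. It is also convex.

**Lemma A.2.** *Locally uniformly on $\mathcal P$, for large $T$: (i) $\mathbf E\|B\|^2\le C$, with $C$ independent of the law of $(F,O)$, so that the $\Phi_T$ are uniformly Lipschitz; (ii) $\mathbf E\operatorname{Var}(\ell_T\mid F,O)\to0$.*

*Proof.* (i) We have $\mathbf E\|B\|^2=\mathbf E\|\mathbf E[\Lambda\Lambda'\mid\mathcal D_\pi]\|^2$, which increases with the information. Reveal $F$. Each $\lambda_j$ is then observed separately, with matrix $sF'F+Tk\preceq cTI$. Raise this matrix to $uTI$, where $u\in[c,c']$.

Now $B$ is a sum of $N$ i.i.d. terms. Writing $m$ and $\Sigma$ for the posterior mean and covariance of one loading,
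$$\mathbf E\|B\|^2\le\|2\nabla\psi_T(uI)\|^2+N\mathbf E(\|m\|^2+\operatorname{tr}\Sigma)^2\le C+2b_T^2N\mathbf E\|m\|^2+2KN\mathbf E\|\Sigma\|^2 .$$
The function $N\mathbf E\|m\|^2$ is bounded on $[c,c']$, and by (F2) its derivative is $NT\,\mathbf E\|\Sigma\|^2$. For some $u$ the last term is therefore $O(1/T)$. The Lipschitz bound follows from (A.2).

(ii) Given $(F,O)$, the independent inputs are $\Xi$ and the data on each of the $N$ series. The gradient of $T\ell_T$ in $\Xi$ is $\bar Fh^{1/2}$. The Efron–Stein and Gaussian Poincaré inequalities give
$$\mathbf E\operatorname{Var}(T\ell_T\mid F,O)\le CT+\sum_j\mathbf EZ_j^2,$$
where $Z_j$ is the log-likelihood ratio of the data on series $j$ given all other data.

Let $Z_j^F$ be the same quantity with $F$ also given. Then $\mathbf EZ_j\le\mathbf EZ_j^F\le(T/N)\psi_T(cI)$. Given $F$, the signal of series $j$ lies in a space of dimension at most $K$, and $Z_j^F$ is at most half the squared norm of the projection of its data on that space. Thus $Z_j^F\le cTb_T^2+\chi^2_K$. By (F3), $P(Z_j-Z_j^F>a)\le e^{-a}$. Hence $\mathbf E[Z_j^2;Z_j>a_T]\le1/N$ for $a_T=C(Tb_T^2+\log N)$ with $C$ large.

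For $z\le a_T$ we have $z^2\le(2+a_T)(z-1+e^{-z})$, and the right side is nonnegative for all $z$. Since $\mathbf Ee^{-Z_j}=1$,
$$\sum_j\mathbf EZ_j^2\le(2+a_T)\,T\psi_T(cI)+1=o(T^2).\qquad∎$$

**Lemma A.3.** $\liminf\Phi_T(\pi)\ge\Phi(\pi)$.

*Proof.* Fix $r\succeq0$ and split the series into $J$ nearly equal groups. Let $g_i(u)$ be the value of $\Phi_T(s,h+usr,k)$ when only the first $i$ groups are observed. Call those data $\mathcal D$, let $\bar F=\mathbf E[F\mid\mathcal D]$, and put $Q_i=\mathbf E\bar F'\bar F/T$. Then $g_i'(u)=\frac s2\langle r,Q_i\rangle\in[0,C]$.

Let $P$ be a $\mathcal D$-measurable $T\times K$ matrix with orthonormal columns whose span contains the columns of $\bar F$. Put $\Theta=P'F$, so that $\mathbf E[\Theta'\Theta\mid\mathcal D]\succeq\bar F'\bar F$. Let $y$ be the data on group $i+1$, with its columns of $\sqrt sF\Lambda'+U$ multiplied by $P'$. By data processing,
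$$T(g_{i+1}-g_i)\ge\operatorname{KL}(y\mid\mathcal D)=\operatorname{KL}(y\mid\mathcal D,\Theta)-I(\Theta;y\mid\mathcal D).$$

The loadings of group $i+1$ are independent of $(\Theta,\mathcal D)$, so revealing them can only increase the mutual information. Given them, the signal varies in a space of dimension at most $K^2$ and has squared norm at most $CNT$. The Gaussian capacity bound gives $I(\Theta;y\mid\mathcal D)\le C\log(NT)=o(T)$.

By Jensen's inequality and monotonicity of $\psi_T$,
$$T^{-1}\operatorname{KL}(y\mid\mathcal D,\Theta)=J^{-1}\mathbf E\psi_T(k+s\Theta'\Theta/T)+o(1)\ge J^{-1}\psi(k+sQ_i)+o(1).$$
Put $a=\frac12\langle r,k\rangle-\psi^*(r)$. The definition of $\psi^*$ now gives, uniformly in $u$,
$$g_{i+1}(u)-g_i(u)\ge J^{-1}\{g_i'(u)+a\}-o(1).$$

Let $\tilde g_i(u)$ be the average of $g_i$ over $[u,u+\eta]$. It satisfies the same inequality, and its derivative is $C/\eta$-Lipschitz. Therefore
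$$\tilde g_{i+1}(u)\ge\tilde g_i(u+1/J)+a/J-C/(\eta J^2)-o(1).$$
Iterating, and using $|\tilde g_i-g_i|\le C\eta$,
$$\Phi_T(\pi)=g_J(0)\ge g_0(1)+a-C\eta-C/(\eta J)-o(1).$$
Here $g_0(1)\to\phi(h+sr)$. Let $J\to\infty$ and then $\eta\to0$. ∎

**Lemma A.4.** *Suppose that, along a subsequence, $\ell_T\to\Psi$ in $L^1$ at every point of $\mathcal P$, with $\Psi$ nonrandom. Let $\Psi$ be differentiable at an interior point $\pi$, and put $Q=2\nabla_h\Psi(\pi)$ and $r=2\nabla_k\Psi(\pi)$. Then, in $L^1$,*
$$\bar F'\bar F/T\to Q,\qquad \bar F'F/T\to Q,\qquad\bar\Lambda'\bar\Lambda\to r.$$
*Moreover, $\partial_s\Psi(\pi)=\frac12\langle Q,r\rangle$.*

*Proof.* Fix $a\in\mathbb R^K$ and let $v=Fa$ or $v=\sqrt T\Lambda a$. Adding the path in (F2) up to time $u$ amounts to increasing $h$, respectively $k$, by $uaa'$. Put $e_T(u)=\mathbf E\|\bar v_u\|^2/T$. By (F4), $e_T(0)$ tends to $a'Qa$, respectively $a'ra$. Also
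$$\Delta(\eta):=\limsup_T\{e_T(\eta)-e_T(0)\}=\limsup_T\mathbf E\|\bar v_\eta-\bar v_0\|^2/T\to0\quad\text{as }\eta\to0.$$

By (F2), $2/\eta$ times the increment of $\ell_T$ equals $\|\bar v_0\|^2/T$ up to an $L^1$ error of at most $C\sqrt{\Delta(\eta)}+o(1)$. By hypothesis, that increment converges in $L^1$ to a constant. Letting $\eta\to0$ shows that $\|\bar v_0\|^2/T$ converges in $L^1$ to the limit of its mean. Polarization gives the first and third claims.

Now take $v=Fa$. The next step follows El Alaoui and Montanari (2022). By (F2), some $u\le\eta$ has $\mathbf E\|\Sigma_u\|^2\le CT/\eta$. Since $\Sigma_0=\mathbf E[\Sigma_u\mid\mathcal D_\pi]+\operatorname{Cov}(\bar v_u\mid\mathcal D_\pi)$,
$$\mathbf E\|\Sigma_0\|\le C\sqrt{T/\eta}+T\{e_T(\eta)-e_T(0)\}.$$
Hence $\mathbf E\|\Sigma_0\|=o(T)$.

Each entry of $(F_1-\bar F)'F_2/T$ and of $\bar F'(F_2-\bar F)/T$ has conditional second moment at most $C\|\Sigma_0\|/T$, for the relevant column of $F$. So $\bar F'F/T$ and $A$, which are bounded, tend to $Q$ in $L^2$. By Lemma A.2(i), $\mathbf E\langle A,B\rangle=\langle Q,\mathbf EB\rangle+o(1)$. Conclude with (A.2) and (F4). ∎

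**Proposition A.5.** *For every $\pi\in\mathcal P$, $\ell_T(\pi)\to\Phi(\pi)$ in $L^1$.*

*Proof.* Let $(\pi_i)$ be dense in $\mathcal P$. For $\pi\preceq\pi'$, (F3) gives
$$\mathbf E|\ell_T(\pi')-\ell_T(\pi)|\le\Phi_T(\pi')-\Phi_T(\pi)+2/T. \tag{A.4}$$

*Step 1.* Assume that $\ell_T(\pi_i)-\Phi_T(\pi_i)\to0$ in $L^1$ for every $i$. By Lemma A.2(i), every subsequence has a further one along which $\Phi_T$ converges locally uniformly to a convex $\Psi$. We have $\Psi(0,h,k)=\phi(h)+\psi(k)$. By (A.4), the hypothesis of Lemma A.4 holds.

Let $\pi$ be an interior point of differentiability, with $Q$ and $r$ as in that lemma. For $0\preceq k'\prec cI$, convexity gives
$$\Psi(0,h+sr,k')\ge\Psi(\pi)-\tfrac s2\langle Q,r\rangle+\tfrac12\langle Q,sr\rangle+\tfrac12\langle r,k'-k\rangle .$$
The two middle terms cancel. Optimizing over $k'$,
$$\Psi(\pi)\le\phi(h+sr)+\tfrac12\langle r,k\rangle-\psi^*(r)\le\Phi(\pi).$$
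Such points are dense, so $\Psi\le\Phi$ everywhere. Lemma A.3 gives $\Psi=\Phi$.

*Step 2.* In general, let $V$ list the numbers $\mathbf E[\ell_T(\pi_i)\mid F,O]$, $i\le n_T$, rounded to multiples of $1/n_T$. Each is bounded in $L^1$ by (F3). An integer variable $Z$ has entropy at most $\log(1+\mathbf E|Z|)+C$. So $H(V)=o(T)$ if $n_T\to\infty$ slowly.

Add $V$ to $O$. By (A.3) and Lemma A.2(ii), $\ell_T^+(\pi_i)$ is within $o(1)$ in $L^1$ of a function of $(O,V)$, and hence of its conditional mean given $(O,V)$.

Realize all sample sizes on one probability space. Every subsequence has a further one along which, almost surely, the conditional laws given $(O,V)$ satisfy the assumption of Step 1, and satisfy (b) for a countable dense set of $h$. By (A.4) they satisfy (b) for all $h$. Step 1 then gives
$$\mathbf E\big[\,|\ell_T^+(\pi)-\Phi(\pi)|\ \big|\ O,V\big]\to0\quad\text{almost surely}.$$
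These conditional expectations are bounded, by Lemma A.2(i) and (F3). Dominated convergence and (A.3) finish the proof. ∎

Call $\pi$ *regular* if it is interior and $\Phi$ is differentiable there. Regular points are dense, and Lemma A.4 applies at each of them. For a maximizer $r$ at $\pi$, the objective in the definition of $\Phi$ touches $\Phi$ from below at $\pi$. At a regular point the maximizer therefore equals $r(\pi):=2\nabla_k\Phi(\pi)$, and $2\nabla_h\Phi(\pi)=q(h+sr(\pi))$. By Assumption 3, $r(\pi)\to r^*$ as $\pi\to\pi_0$.

**Proposition A.6.** *Under Assumption 3, $\bar\Lambda_{\pi_0}'\bar\Lambda_{\pi_0}\to r^*$ in $L^1$.*

*Proof.* Put $\nu_T(\pi)=\mathbf E\|\bar\Lambda_\pi\|^2$, which increases with $\pi$. Regular points $\pi\succeq\pi_0$ close to $\pi_0$ give $\limsup\nu_T(\pi_0)\le\operatorname{tr}r^*$.

For the converse, put $D=W'F/T-\Gamma$. At every $\pi$,
$$T^{-1}W'\,\mathbf E[F\Lambda'\mid\mathcal D_\pi]=\Gamma\bar\Lambda_\pi'+\mathbf E[D\Lambda'\mid\mathcal D_\pi].$$
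With $D_1,D_2$ computed from the two posterior draws, the last term satisfies
$$\mathbf E\big\|\mathbf E[D\Lambda'\mid\mathcal D_\pi]\big\|^2=\mathbf E\langle D_1'D_2,B\rangle\le\delta_T^2\,\mathbf E\|B\|\to0. \tag{A.5}$$
Recall that $\|W\|^2\le CT$ and that $\Gamma$ is invertible. For $\pi\succeq\pi_1=(s,0,0)$, Pythagoras' identity and (A.2) give
$$\nu_T(\pi)-\nu_T(\pi_1)=\mathbf E\|\bar\Lambda_\pi-\bar\Lambda_{\pi_1}\|^2\le C\{\partial_s\Phi_T(\pi)-\partial_s\Phi_T(\pi_1)\}+o(1).$$

Choose $s<1$ at which $\Phi(\cdot,0,0)$ is differentiable. Let $T\to\infty$, and then $\pi\to\pi_1$ through regular points. The right side tends to zero by (F4), applied in the variable $s$. Since $\nu_T(\pi_0)\ge\nu_T(\pi_1)$, letting $s\uparrow1$ gives $\nu_T(\pi_0)\to\operatorname{tr}r^*$.

Finally, for regular $\pi\succeq\pi_0$, we have $\mathbf E\|\bar\Lambda_\pi-\bar\Lambda_{\pi_0}\|^2\to\operatorname{tr}(r(\pi)-r^*)$, while $\bar\Lambda_\pi'\bar\Lambda_\pi\to r(\pi)$ in $L^1$. Let $\pi\to\pi_0$. ∎

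### A.3 Proof of Theorem 3.1

For any information set, $\operatorname{mse}(Y\mid\cdot)^{1/2}$ is 1-Lipschitz in $Y\in L^2$. To prove bounds by $\underline{\mathcal R}_L$ and $\overline{\mathcal R}_L$ with $L$ fixed, we may therefore assume that $Y_t$ takes finitely many values. A change of $o(1)$ in total variation then changes the smallest error by $o(1)$. Let $F_\circ$ and $U_\circ$ be the last $L$ rows of $F$ and $U$.

**Proposition A.7.** *There is a function $\hat\Lambda$ of the data of the first $T-L$ weeks such that $\hat\Lambda'\hat\Lambda\to r^*$ in probability, and the total variation distance between the laws of*
$$(Y_T,O,X_-,X_\circ)\quad\text{and}\quad(Y_T,O,X_-,F_\circ\hat\Lambda'+U_\circ)$$
*tends to zero.*

*Proof.* Condition on the event that (a) holds both for the first $T-L$ weeks and for all $T$ weeks. This costs $o(1)$ in total variation. Under the conditioned law, let $\hat\Lambda$ be the posterior mean of $\Lambda$ given the first $T-L$ weeks. Replacing $T$ by $T-L$ does not change $\psi$, so Proposition A.6 gives $\hat\Lambda'\hat\Lambda\to r^*$.

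Fix $\epsilon>0$. Let $V$ record $Y_T$, whether the event $\mathcal E=\{\|F_\circ\|\le1/\epsilon\}$ occurs, and on $\mathcal E$ a point $F^\epsilon$ of a finite grid with $\|F_\circ-F^\epsilon\|\le\epsilon$. Put $\Lambda^+=\mathbf E[\Lambda\mid O,X,V]$. Proposition A.6 also applies with $V$ revealed, so
$$\mathbf E\|\Lambda^+-\hat\Lambda\|^2=\mathbf E\|\Lambda^+\|^2-\mathbf E\|\hat\Lambda\|^2\to0.$$

On $\mathcal E$, and given $(O,X_-,V)$, compare $X_\circ$ with $F^\epsilon\hat\Lambda'+U_\circ$. By (A.1), and arguing as in (A.5), the expected divergence is at most
$$\tfrac12\mathbf E\,\mathbf 1_{\mathcal E}\big\|\mathbf E[F_\circ\Lambda'\mid O,X,V]-F^\epsilon\hat\Lambda'\big\|^2\le\epsilon^2\mathbf E\|B\|+(\epsilon+1/\epsilon)^2\mathbf E\|\Lambda^+-\hat\Lambda\|^2\le C\epsilon^2+o(1).$$
The same comparison for $F_\circ\hat\Lambda'+U_\circ$ gives at most $\frac12\epsilon^2\mathbf E\|\hat\Lambda\|^2$. By Pinsker's inequality, the distance in the statement is at most $C\epsilon+P(\mathcal E^c)+o(1)$. Let $\epsilon\to0$. ∎

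**Lemma A.8.** *Let $\hat A$ be an $N\times K$ function of $(O,X_-)$ with $\hat A'\hat A\to r$ in probability. All limit points of $\operatorname{mse}(Y_T\mid O,X_-,F_\circ\hat A'+U_\circ)$ lie in $[\underline{\mathcal R}_L(r),\overline{\mathcal R}_L(r)]$.*

*Proof.* Write $\hat A=P(\hat A'\hat A)^{1/2}$ with $P'P=I$. The part of the last observation orthogonal to $P$ is independent noise. The rest is $F_\circ(\hat A'\hat A)^{1/2}+U_\circ P$, where $U_\circ P$ is standard Gaussian and independent of the economy and of $X_-$. Up to $o(1)$ in total variation, this is an indicator of precision $r$ for the last $L$ weeks.

Discarding all earlier data gives the upper bound. For the lower bound, $X_-$ is a function of $(f_t)_{t\le T-L}$ and of independent variables. ∎

By Proposition A.7 and Lemma A.8, the limit points of $\operatorname{mse}(Y_T\mid O,X)$ lie in $[\underline{\mathcal R}_L(r^*),\overline{\mathcal R}_L(r^*)]$. This extends to square integrable $Y_t$. Let $L\to\infty$ and use Assumption 1(iii). ∎

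### A.4 Proof of Theorem 3.3

We first identify the empirical distribution of the optimal weights.

**Lemma A.9.** *Under Assumptions 3 and 4(ii), for every bounded Lipschitz function $g$, the rows of $\hat\Lambda$ satisfy*
$$N^{-1}\sum_jg(\sqrt N\hat\lambda_j)-\mathbf Eg(\sqrt Nm_T)\to0\quad\text{in probability.}$$

*Proof.* For $Q_1\preceq Q_2$, the two single-series observations can be coupled so that
$$N\mathbf E\|m_T(Q_2)-m_T(Q_1)\|^2=2\operatorname{tr}\{\nabla\psi_T(Q_2)-\nabla\psi_T(Q_1)\}.$$
Take $Q_1=(1-\epsilon)Q^*$ with $\epsilon$ small, and use (F4). This gives
$$\mathbf Eg(\sqrt Nm_T(Q))-\mathbf Eg(\sqrt Nm_T)\to0\quad\text{as }T\to\infty\text{ and }Q\to Q^*. \tag{A.6}$$
In particular, the difference between $T-L$ and $T$ is immaterial. It suffices to treat $\bar\Lambda_{\pi_0}$ for an admissible sequence.

Take a regular $\pi=(s,h,k)\succeq\pi_0$ and split the series into $J$ nearly equal groups. Call a quantity *negligible* if it vanishes as $T\to\infty$, then $J\to\infty$, then $\pi\to\pi_0$.

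*Weights built from a leave-out target.* Let $\bar F_b$ be the posterior mean of $F$ when group $b$ is omitted from $\mathcal D_\pi$. The omission lowers $\Phi_T$ by at most $C/J$, as one sees by revealing $F$, and it preserves convexity in $h$. By (F4) and (A.2),
$$\mathbf E\|\bar F-\bar F_b\|^2/T=(\mathbf E\|\bar F\|^2-\mathbf E\|\bar F_b\|^2)/T$$
is negligible, uniformly in $b$.

Let $P_b$ have $K$ orthonormal columns whose span contains those of $\bar F_b$, and put $\Theta_b=\sqrt sP_b'F$. By Lemma A.4, both $\bar F'\bar F/T$ and $\bar F'F/T$ tend to $q(h+sr(\pi))\succeq q(0)\succ0$. By continuity of $q$ at $r^*$, $\mathbf E\|\Theta_b'\Theta_b/T-Q^*\|$ is negligible.

For $j$ in group $b$, multiply column $j$ of $\sqrt sF\Lambda'+U$ by $P_b'$. This gives $\zeta_j=\Theta_b\lambda_j+\xi_j$, and the pairs $(\lambda_j,\xi_j)$ of the group are i.i.d. and independent of $\Theta_b$. Let $M$ have rows $M_j=\mathbf E[\lambda_j\mid\zeta_j,\Theta_b]$. Then $\mathbf E\langle M,\Lambda\rangle=\mathbf E\|M\|^2$, which is a weighted average of the numbers $2\mathbf E\operatorname{tr}\nabla\psi_T(\Theta_b'\Theta_b/T)$. By Lemma A.1 and (F4), it differs negligibly from $\operatorname{tr}r^*$.

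*These weights are close to the optimal ones.* Let $V$ record the entries of all $\Theta_b$, rounded to multiples of $(NT)^{-2}$. Then $H(V)=O(J\log(NT))=o(T)$. Put $\Lambda^+=\mathbf E[\Lambda\mid\mathcal D_\pi,V]$. For an extra observation $y=\sqrt{\eta T}\Lambda+{}$independent noise, (A.1) gives
$$\tfrac{\eta T}2\mathbf E\|\Lambda^+\|^2\le\operatorname{KL}(y\mid\mathcal D_\pi,V)\le T\{\Phi_T(s,h,k+\eta I)-\Phi_T(\pi)\}+H(V).$$
Letting $T\to\infty$ and then $\eta\to0$, we get $\limsup\mathbf E\|\Lambda^+\|^2\le\operatorname{tr}r(\pi)$. By Proposition A.6, $\mathbf E\|\Lambda^+-\bar\Lambda_{\pi_0}\|^2$ is negligible.

For fixed $\zeta_j$, the derivative of $M_j$ in $\Theta_b$ is a posterior covariance of norm at most $C(\|\zeta_j\|+\sqrt T)$. Using the rounded $\Theta_b$ therefore changes $M$ by $O((NT)^{-3/2})$ in $L^2$, and makes it a function of $(\mathcal D_\pi,V)$. Since $\|\Lambda\|\le b_T\sqrt N$,
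$$\mathbf E\|M-\Lambda^+\|^2=\mathbf E\|\Lambda^+\|^2-\mathbf E\|M\|^2+o(1),$$
which is negligible. Hence so is $\mathbf E\|M-\bar\Lambda_{\pi_0}\|^2$.

Replacing $\bar\Lambda_{\pi_0}$ by $M$ changes the empirical average of $g$ by at most $C\|M-\bar\Lambda_{\pi_0}\|$. For $M$, apply the law of large numbers within each group, given $\Theta_b$, and then (A.6). ∎

Split $\hat\Lambda=\hat\Lambda^d+\hat\Lambda^c$, where $\hat\Lambda^d$ keeps the rows with $\sqrt N\|\hat\lambda_j\|\le C_T$. Apply Lemma A.9 with Lipschitz cutoffs between radii $C-1$ and $C$, and between $C$ and $C+1$. For every sequence $C_T\to\infty$ that grows slowly enough, we obtain
$$\hat\Lambda^{d\prime}\hat\Lambda^d\to r^d,\qquad\hat\Lambda^{c\prime}\hat\Lambda^c\to r^c\qquad\text{in probability.}$$
The set $\mathcal A$ of nonzero rows of $\hat\Lambda^c$ has size at most $N\|\hat\Lambda\|^2/C_T^2=o_p(N)$. As before, we may take $Y_t$ finite-valued. By Proposition A.7 we may replace $X_\circ$ by $F_\circ\hat\Lambda'+U_\circ$.

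*Part (i).* Choose $C_T$ so that $C_T^2|\widehat M|/N\to0$ in probability. The rows of $\hat\Lambda^d$ in $\widehat M$ then have total norm $o_p(1)$. The retained columns of $X_\circ$ can thus be replaced by those of $F_\circ\hat\Lambda^{c\prime}+U_\circ$, at a cost of $o(1)$ in total variation. Lemma A.8 gives the lower bound.

For the upper bound take $\widehat M=\mathcal A$. The retained columns are then exactly the informative columns of $F_\circ\hat\Lambda^{c\prime}+U_\circ$, and Lemma A.8 applies again.

*Part (ii).* Write $Z$ for the columns of $X_-$ in $\widehat M$, and $\Pi$ for the projection on the row space of $Z$.

First, we bound the smallest singular value of $Z$. Given $F$, the columns $\chi_j$ of $X_-$ are i.i.d. For every unit vector $w$, the variable $w'\chi_j$ has density at most $(2\pi)^{-1/2}$, so $P(|w'\chi_j|\le\epsilon/4\mid F)\le\epsilon/4$. These slabs form a class of VC dimension $O(T)=o(N)$. By the Vapnik–Chervonenkis inequality, with probability tending to one, none contains more than $\epsilon N/2$ columns. Whatever the selection rule,
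$$\lambda_{\min}(ZZ')\ge\epsilon^3N/32\quad\text{with probability tending to one.}$$

Second, the columns of $X_-$ in $\mathcal A$ form a matrix of operator norm $o_p(\sqrt N)$. For the noise, the Gaussian bound on the largest singular value and a union bound give $C\{T+\delta N\log(e/\delta)\}^{1/2}$, simultaneously for all sets of at most $\delta N$ columns, with probability tending to one. For the signal, apply the Donsker–Varadhan inequality to $\delta\|y\|^2$, where $y=\sqrt T\lambda+\xi$. For small $\delta$,
$$T\,\mathbf E\|\lambda\|^2\le\delta^{-1}(T/N)\psi_T(I)+C\delta .$$
So $T\mathbf E\|\lambda\|^2\to0$, and $\|F\Lambda'\|^2=o_p(N)$.

Together, the two bounds give
$$\|\Pi\hat\Lambda^c_{\widehat M}\|\le\|Z\hat\Lambda^c_{\widehat M}\|\,\lambda_{\min}(ZZ')^{-1/2}=o_p(1).$$

Given $(O,X_-)$, the matrix $X_{\widehat M}X_{\widehat M}'$ is a function of $X_{\circ,\widehat M}\Pi$ and of the $L\times L$ Gram matrix of $X_{\circ,\widehat M}(I-\Pi)$. These two are independent given everything except $U_\circ$. Removing $\hat\Lambda^c$ changes the mean of the first by $o_p(1)$.

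The second is distributed as the Gram matrix of $M+E$. Here $E$ is an $L\times n$ standard Gaussian matrix, $n\ge\epsilon N-T\to\infty$, and $\|M\|=O_p(1)$. Its law is unchanged if $M$ is replaced by $MR$, with $R$ a uniformly random rotation. The $\chi^2$ divergence of $MR+E$ from $E$ is
$$\mathbf E\exp\langle MR_1,MR_2\rangle-1 .$$
The exponent is bounded by $\|M\|^2$ and has second moment at most $\|M\|^4/n$. The divergence therefore tends to zero, uniformly over bounded $M$.

We may thus replace $\hat\Lambda$ by $\hat\Lambda^d$ at a cost of $o(1)$ in total variation. Lemma A.8 gives the bound $\underline{\mathcal R}_L(r^d)$. ∎

### A.5 Proof of Theorem 3.4

We use the following special case of Soloff, Guntuboyina and Sen (2021, Theorem 8). Let $\zeta_j=\mu_j+\xi_j$, $j\le N'$, with independent standard Gaussian errors and i.i.d. $\mu_j$ in a ball of radius $R$ in $\mathbb R^K$. For $N'\ge C_K$, the posterior means fitted by nonparametric maximum likelihood satisfy
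$$\mathbf E\sum_j\big\|\hat\mu_j-\mathbf E[\mu_j\mid\zeta_j]\big\|^2\le C_K(1+R)^K(\log N')^{p_K}, \tag{A.7}$$
where $C_K$ and $p_K$ depend only on $K$.

Pass $i$ uses a share $\tau_i=(J-n+i)/J$ of the blocks and of the groups. Define $r_0=0$ and
$$r_i=2\tau_i\nabla\psi\big(\tau_iq_d(r_{i-1})\big).$$
If $d$ and $J/n$ are large, all arguments lie where $\psi$ is differentiable, and $r_i\succ0$ for $i\ge1$. We show by induction that every output $\tilde\Lambda$ of pass $i$ satisfies
$$\tilde\Lambda'\tilde\Lambda\to r_i,\qquad\tilde\Lambda'\Lambda\to r_i\qquad\text{in probability.} \tag{A.8}$$

*Step 1.* For $i>1$, the weights used in block $a$ do not depend on the errors in that block. Hence $\tilde z_t=Sf_t+\xi_t$ there, with $S\to r_{i-1}^{1/2}$ in probability, and with $\xi_t$ i.i.d. standard Gaussian and independent of the economy.

The smoother is continuous in $(z,r)$ by dominated convergence. Let $f$ and $z$ denote stacked window vectors, with $r^{1/2}$ acting week by week. For fixed $z$, two uses of Jensen's inequality give
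$$\|z-r^{1/2}\mathbf E[f\mid o,z]\|^2\le-2\log\mathbf E\big[e^{-\|z-r^{1/2}f\|^2/2}\mid o\big]\le\mathbf E\big[\|z-r^{1/2}f\|^2\mid o\big].$$
So the smoother has a square integrable envelope for $(S,r)$ near $(r_{i-1}^{1/2},r_{i-1})$. The uniform ergodic theorem shows that $\hat F'\hat F/T$ and $\hat F'F/T$ both tend to $\tau_iq_d(r_{i-1})$. For $i=1$, the ordinary ergodic theorem gives the same conclusion.

*Step 2.* Put $\Theta=(\hat F'\hat F)^{-1/2}\hat F'F$. The pair $(\hat F,F)$ is independent of the loadings and errors of group $b$. Given it, the $\zeta_j=\Theta\lambda_j+\xi_j$ are i.i.d. Let $M_j=\mathbf E[\lambda_j\mid\zeta_j,\Theta]$.

Over the group, the sums $\sum M_jM_j'$ and $\sum M_j\lambda_j'$ have conditional mean $2J^{-1}\nabla\psi_T(\Theta'\Theta/T)+o_p(1)$. Their conditional variances are $O_p(b_T^2)$. Both therefore tend to $2J^{-1}\nabla\psi(\tau_iq_d(r_{i-1}))$.

By (A.7), $\sum\|\hat\mu_j-\Theta M_j\|^2=o_p(T)$. Since $(\hat F'\hat F)^{-1/2}\Theta\to I$, the weights satisfy $\sum\|\tilde\lambda_j-M_j\|^2=o_p(1)$. The remaining cross term is $\sum(\tilde\lambda_j-M_j)(\lambda_j-M_j)'$. Given $\hat F$, $F$ and all the $\zeta_j$, it has mean zero and variance at most $b_T^2\sum\|\tilde\lambda_j-M_j\|^2$. Summing over the groups proves (A.8).

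*The limit of the recursion.* As $J\to\infty$, the recursion becomes $r_i=2\nabla\psi(q_d(r_{i-1}))$. Its terms are bounded and increase with $i$ and $d$. Each $q_d$ is continuous and nondecreasing, and $q_d\uparrow q$, so their limit $\underline r$ solves (3.3). By induction, it lies below every solution.

Choose $L$ so that the truncated nowcast based on $L$ weeks of an indicator of precision $\underline r$ has error below $\mathcal R(\underline r)+\epsilon/2$. This error is continuous in the precision. Choose $n,d,J$ to bring $r_n$ close enough to $\underline r$. Then (A.8) and dominated convergence give the stated bound.

By Lemma A.1, every maximizer in (2.2) solves (3.3). This proves the last claim. ∎

### A.6 Proofs of the corollaries

Condition (3.1) implies $s_g=o(T)$, $\log N=o(T)$ and $N/T\to\infty$. We claim that, for the law (4.1),
$$\psi(Q)=(\theta Q_{11}/2-\kappa)_++\gamma Q_{22}^2/4. \tag{A.9}$$

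Let $\tau\in\{+,-,0\}$ be the sign of the first coordinate of $\lambda$. Let $p_\tau$ be the density of $y$ given $\tau$, and $\bar p$ its marginal density. Then $\operatorname{KL}(y)=\operatorname{KL}(y\mid\tau)-I(\tau;y)$. A symmetric two-point signal of small size $a$ has divergence $a^4/4+O(a^6)$. Hence
$$(N/T)\operatorname{KL}(y\mid\tau)\to\theta Q_{11}/2+\gamma Q_{22}^2/4 .$$

Put $\mu^2=T\theta Q_{11}/s_g$. Under $p_+$,
$$\log(p_+/p_0)=\mu^2/2+O\big((1+\mu)(1+\|\xi\|)\big),\qquad\log(p_-/p_+)\le2\mu\|\xi\|.$$
The mutual information is at most $\min\{H(\tau),(s_g/N)\mathbf E_+\log(p_+/p_0)\}$. Since $\bar p\le p_0+(s_g/N)(p_++p_-)$, it is at least
$$\frac{s_g}N\,\mathbf E_+\log\frac{p_+}{\bar p}\ge\frac{s_g}N\big[\min\{\mu^2/2,\log(N/s_g)\}-C(1+\mu)\big].$$
Both bounds, multiplied by $N/T$, tend to $\min\{\theta Q_{11}/2,\kappa\}$. This proves (A.9). The same calculation with $\gamma=0$ covers the law in Corollary 3.2.

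**Proof of Corollary 3.2.** Take $c>\max\{1,2\kappa/\theta\}$. Then $\psi^*(r)=\kappa r/\theta$ on $[0,\theta]$, and $\psi^*$ has slope $c/2$ beyond $\theta$. So $\phi-\psi^*$ is convex on $[0,\theta]$ and strictly decreasing afterwards. Its values at $0$ and $\theta$ are $0$ and $\phi(\theta)-\kappa$. The unique maximizer is $\theta$ or $0$, according to the sign of $\phi(\theta)-\kappa$. Apply Theorem 3.1. ∎

**Proof of Corollary 4.1.** Independence across periods gives $\underline{\mathcal R}_L=\mathcal R=\overline{\mathcal R}_L$ and the continuity of $q$. The vector $\mathbf E[f_t\mid Y_t,\iota_t]$ lies on different lines in the two regimes, so $q(0)\succ0$. Linear projection on $Y_t$ gives $q(0)_{11}\ge1/v>2\kappa/\theta$.

By (A.9), $2\nabla\psi(Q)=\operatorname{diag}(\theta,\gamma Q_{22})$ near $\{q(0)\preceq Q\preceq I\}$. For $r=\operatorname{diag}(\theta,r_2)$, the posterior variance of $f_{2t}$ in a recession is $1/(p+\omega+r_2)$. Hence
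$$q(r)_{22}=\frac{\omega+r_2}{p+\omega+r_2}.$$
The only solution of (3.3) is therefore $r^*=\operatorname{diag}(\theta,\varrho)$. Since $\sqrt Tb_T=O(\sqrt{\log N})$, Theorems 3.1 and 3.4 apply.

For the first coordinate of $m_T$, we have $\sqrt N\,\mathbf E|m_{T,1}|\le\sqrt{\theta s_g/N}\to0$. For the second, reveal $\tau$ and use Jensen's inequality and $|\tanh u|\le|u|$. This gives $N^2\mathbf Em_{T,2}^4\le C$, so $Nm_{T,2}^2$ is uniformly integrable. Along any subsequence on which Assumption 4(iii) holds, we thus have $r^d=\operatorname{diag}(0,\varrho)$ and $r^c=\operatorname{diag}(\theta,0)$. The bounds of Theorem 3.3 therefore hold along the whole sequence.

With an indicator of precision $\operatorname{diag}(r_1,r_2)$, the error net of $\sigma^2$ is $1/(1+r_1)$ in calm periods. In recessions it is $1/(1+r_1)+1/(p+r_2)$. This gives the table, except for the upper value in the third row.

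For that value, let $\mathbf y$ be the vector of training values of $Y_t$, and $g=X_-'\mathbf y$. The index $x_T'g/\|g\|$ is a function of $O$ and $XX'$. With $F_-$ and $U_-$ the training rows, $g=\Lambda F_-'\mathbf y+U_-'\mathbf y$. Moreover, $F_-'\mathbf y/T\to(1,1)'$, and $\Lambda'\Lambda$ is diagonal with entries asymptotic to $\theta$ and $\sqrt{\gamma N/T}$. It follows that $\|g\|^2/(NT)\to v$ and $\Lambda'g/\|g\|\to(0,\sqrt{\gamma/v})'$ in probability. The index is asymptotically an indicator of precision $\operatorname{diag}(0,\gamma/v)$, and the best nowcast based on it and on $\iota_T$ has the stated error. ∎
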